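# On Gibbs-type priors at non-discrete distributions: necessary and sufficient conditions for posterior convergence and consistency

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines which Gibbs-type priors have a convergent posterior, and which have a consistent one, when the data come from a distribution that is not purely atomic. A Gibbs-type prior is the law of a random probability measure

$$\tilde p=\sum_{i\ge1}\tilde p_i\,\delta_{\xi_i} \tag{1}$$

on a complete separable metric space $\mathbb X$. The locations $\xi_i$ are i.i.d. from a continuous (that is, non-atomic) prior guess $P^*$ and are independent of the weights. The law of the weights is specified by a parameter $\sigma<1$ and a mixing distribution $\pi$. The posterior is computed in the model where $X_1,X_2,\dots$ are i.i.d. from $\tilde p$ given $\tilde p$. Following Diaconis and Freedman (1986), it is then examined under i.i.d. sampling from a fixed $P_0$. It is *consistent* at $P_0$ if it converges weakly to the point mass at $P_0$, almost surely (a.s.).

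Our starting point is the work of De Blasi, Lijoi and Prünster (2011, 2013) on discrete or continuous $P_0$. They assume that the predictive probability of a new value converges to some $\alpha$, which is their condition (A), and deduce that the posterior concentrates at $\alpha P^*+(1-\alpha)P_0$. For $\sigma<0$ they show that the eventual bound $\pi(x+1)/\pi(x)\le M/x$, their condition (B′), suffices for consistency at continuous $P_0$. They also compute $\alpha$ for three priors with $\sigma=-1$.

The two-parameter Poisson–Dirichlet process is treated by James (2008), Jang et al. (2010) and Franssen and van der Vaart (2022). Jang et al. also give consistency criteria for species sampling priors in terms of the predictive rule. For $\sigma=0$, Freedman and Diaconis (1983) obtained consistency when $\pi$ has bounded support. Recently Linero (2026) found the limit for $\sigma=0$ and continuous $P_0$ when the density of $\pi$ is heavy-tailed, exponential-tailed, or light-tailed and eventually log-concave. All these conditions on $\pi$ are sufficient conditions.

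We give conditions on $\pi$ that are necessary and sufficient, for every $\sigma<1$ and every $P_0\ne P^*$ with a non-zero continuous part. Only the non-degeneracy assumptions of Section 2 are imposed on $\pi$. In Section 3 we show that convergence of the posterior to any limit is equivalent to (A). In turn, (A) holds exactly when the tail of $\pi$ has an exponential rate $c\in[0,\infty]$, in a sense defined there, and $\alpha$ is then an explicit function of $c$. Consistency at a continuous $P_0\neq P^*$ is equivalent to a ratio test on the moments of $\pi$. For continuous $P_0$ we also describe what can happen when (A) fails. For purely atomic $P_0$ we prove only a sufficient condition, which is enough to identify the priors that are consistent at all distributions. Section 4 contains examples, and the proofs are in the Appendix.

As to notation, $(x)_m=x(x+1)\cdots(x+m-1)$, $[x]_m=x(x-1)\cdots(x-m+1)$ and $Pg=\int g\,\mathrm dP$. Posterior probability, mean and variance given $X_1,\dots,X_n$ are written $\mathbb P_n$, $\mathbb E_n$ and $\mathrm{Var}_n$. The letter $C$ denotes positive constants that do not depend on $n$.

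## 2. Gibbs-type priors

Let a sample of size $n$ contain $k$ distinct values $X_j^*$ with frequencies $n_j$. A Gibbs-type prior is described by weights satisfying $V_{1,1}=1$ and $V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1}$, through the predictive rule

$$\mathbb P_n(X_{n+1}\in\cdot)=\alpha_nP^*+(1-\alpha_n)\tilde P_n,\qquad \alpha_n=\frac{V_{n+1,k+1}}{V_{n,k}},\qquad \tilde P_n=\sum_{j=1}^k\frac{n_j-\sigma}{n-\sigma k}\,\delta_{X_j^*}. \tag{2}$$

We use the usual version of the posterior, namely the de Finetti measure of the sequence $X_{n+1},X_{n+2},\dots$ generated by (2).

By Gnedin and Pitman (2006) and Pitman (2003), the weights are mixtures $V_{n,k}=\int V^z_{n,k}\,\pi(\mathrm dz)$ of the extreme solutions

$$V^z_{n,k}=\begin{cases}
|\sigma|^k[z]_k\big/(|\sigma|z)_n, & \sigma<0,\ z\in\mathbb N,\\[2pt]
z^k/(z)_n, & \sigma=0,\ z>0,\\[2pt]
\dfrac{z^{(1-\sigma)k}}{\Gamma(n-\sigma k)}\displaystyle\int_0^1(1-r)^{n-\sigma k-1}\frac{f(tr)}{f(t)}\,\mathrm dr, & 0<\sigma<1,\ z>0.
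\end{cases} \tag{3}$$

In the first line $z$ is the number of species, and in the second it is the total mass of a Dirichlet process. In the third, $f$ is the stable density with Laplace transform $e^{-s^\sigma}$, and the total mass $t$ of the Poisson–Kingman model is reparametrised by $z^{1-\sigma}=\sigma t^{-\sigma}$.

**Standing assumptions.** The prior guess $P^*$ is continuous. If $\sigma\ge0$, then $\pi$ is any probability measure on $(0,\infty)$. If $\sigma<0$, then $\pi$ is any probability measure on $\mathbb N$ with unbounded support.

Thus all $V_{n,k}$ are positive. Two degenerate components have been left out. The component $z=\infty$ is not discrete, and the component $z=0$ has no posterior weight once two distinct values are seen.

## 3. Convergence and consistency of Gibbs-type posteriors

Write $P_0=P_0^{\rm at}+P_0^{\rm co}$ for the decomposition into atomic and continuous parts, and set

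$$\lambda=P_0^{\rm co}(\mathbb X),\qquad \bar P_0=\frac{P_0^{\rm at}+(1-\sigma)P_0^{\rm co}}{1-\sigma\lambda}. \tag{4}$$

Note that $\bar P_0=P_0$ if $\lambda\in\{0,1\}$ or $\sigma=0$. With $k_n$ the number of distinct values among $X_1,\dots,X_n$, the assumption of De Blasi et al. is

$$\text{(A)}\qquad \alpha_n=V_{n+1,k_n+1}/V_{n,k_n}\to\alpha\quad\text{a.s., for a constant }\alpha\in[0,1].$$

We now define the tail conditions. For $0\le c<\infty$ consider

$$(\mathrm T_c)\qquad z^{-1}\log\pi((z,\infty))\to-c\quad\text{as }z\to\infty,$$

$$(\mathrm W_c)\qquad z^{-1}\log\pi((z,bz])\to-c\quad\text{as }z\to\infty,\text{ for every }b>1.$$

For $c>0$ these are equivalent: subtract tails in one direction, and sum over dyadic intervals in the other. For $c=0$ the second implies the first. **When $\lambda<1$, condition $(\mathrm T_0)$ is understood to mean $(\mathrm W_0)$.**

The infinite rate is defined through moments. Put $m_j=\int z^j\,\pi(\mathrm dz)$ if $\sigma\ge0$, and $m_j=\sum_z[z]_j\,\pi(z)$ if $\sigma<0$. The condition is

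$$(\mathrm T_\infty)\qquad m_j<\infty\text{ for all }j,\quad\text{and}\quad\frac{m_{j+1}}{j\,m_j}\to0.$$

To describe the limit, let $\lambda>0$ and define, for $0<r\le1$,

$$\Psi(r)=\begin{cases}
(1-\sigma)\log\dfrac{r-\sigma\lambda}{1-\sigma\lambda}-\log r, & \sigma<0,\\[8pt]
\dfrac{\lambda(1-\sigma)}{1-\sigma\lambda}\,\dfrac{1-r}{r^{1/(1-\sigma)}}-h(r), & \sigma\ge0,
\end{cases}
\qquad h(r)=\int_r^1s^{-1/(1-\sigma)}\,\mathrm ds. \tag{5}$$

The derivative $\Psi'(r)$ equals $|\sigma|(r-\lambda)/\{r(r-\sigma\lambda)\}$ in the first case and $(r-\lambda)\,r^{-1-1/(1-\sigma)}/(1-\sigma\lambda)$ in the second. Also $\Psi(0+)=\infty$ and $\Psi(1)=0$. For $0\le c<\infty$, let $\alpha(c)$ be the smallest solution of $\Psi(r)=c$, and put $\alpha(\infty)=0$. Then $\alpha(\cdot)$ is strictly decreasing and, for finite $c$,

$$\Psi>c\ \text{ on }(0,\alpha(c)),\qquad \Psi<c\ \text{ on }(\alpha(c),1). \tag{6}$$

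Moreover, $\alpha(c)=1$ exactly when $c=0$ and $\lambda=1$.

**Theorem 1** *Let $\sigma<1$, let the standing assumptions hold, and let $P_0\neq P^*$ have $\lambda>0$. The following are equivalent:*

*(i) with positive probability, the posterior converges weakly to some law, possibly non-degenerate and possibly depending on the data;*

*(ii) condition* (A) *holds;*

*(iii) $\pi$ satisfies $(\mathrm T_c)$ for some $c\in[0,\infty]$.*

*In that case $\alpha=\alpha(c)$, and the posterior converges a.s. to the point mass at*

$$\alpha(c)P^*+(1-\alpha(c))\bar P_0 .$$

Hence (A) cannot be weakened, and it can be checked from $\pi$ without computing any $V_{n,k}$. The excluded case $P_0=P^*$ is trivial: there the posterior is always consistent, by (10) below. The implication from (ii) to (iii) is a Tauberian statement, similar in spirit to those in Bingham et al. (1987, Section 4.12). It supplies the necessity parts of the next result.

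**Theorem 2** *Let $\sigma<1$ and let the standing assumptions hold.*

*(i) At a continuous $P_0\ne P^*$, the posterior is consistent if and only if $(\mathrm T_\infty)$ holds.*

*(ii) If $0<\lambda<1$, the posterior is consistent at $P_0$ in exactly two cases: when $\sigma=0$ and $(\mathrm T_\infty)$ holds; and when $\sigma>0$, $P_0^{\rm co}=\lambda P^*$ and $(\mathrm T_{(1-\sigma)/\sigma})$ holds.*

*(iii) Under $(\mathrm T_\infty)$, the posterior is consistent at every discrete $P_0$.*

*Consequently, the posterior is consistent at every $P_0$ if and only if $\sigma=0$ and $(\mathrm T_\infty)$ holds.*

In particular, consistency at one continuous $P_0\ne P^*$ implies consistency at all continuous and all discrete distributions.

Our last result dispenses with (A). For continuous data, the posterior is concentrated around its mean at most sample sizes, whatever $\pi$ is. Along subsequences, however, it may spread in any way over the segment joining $P_0$ to $P^*$.

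**Theorem 3** *Let $\sigma<1$, and let $P^*$ and $P_0$ be continuous.*

*(i) There is a constant $C$, depending only on $\sigma$, such that for every $\pi$ satisfying the standing assumptions, a.s.,*

$$\sum_{n=1}^m\mathrm{Var}_n(\tilde pg)\le C(1+\log m)\qquad\text{for all }m\ge1\text{ and all measurable }g\text{ with }|g|\le1 .$$

*(ii) Among the probability measures on $\mathbb N$, with the total variation distance, there is a dense $G_\delta$ set of fully supported $\pi$ with the following property. For every law $\mu$ on $[0,1]$, there is a deterministic subsequence along which the posterior converges a.s. to the law of $\zeta P^*+(1-\zeta)P_0$, where $\zeta\sim\mu$.*

The use of Baire category to exhibit erratic posteriors goes back to Freedman (1965).

## 4. Illustration

We give one example for each sign of $\sigma$.

**Example 1** Let $\sigma=-1$ and $\lambda=1$. The equation $\Psi(\alpha)=c$ reads $4\alpha/(1+\alpha)^2=\eta$, where $\eta=e^{-c}$. Hence

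$$\alpha=\frac{2-\eta-2\sqrt{1-\eta}}{\eta}.$$

De Blasi et al. obtained this value for geometric $\pi$. By Theorem 1, for $0<\eta\le1$ it occurs if and only if $\pi((z,\infty))^{1/z}\to\eta$. For $c=0$ and general $\lambda$ we get $\alpha=\lambda^2$, which agrees with the explicit predictive rule of Gnedin (2010).

For any $\sigma<0$, condition (B′) can be relaxed to $\pi(x+1)/\pi(x)\to0$. Indeed, all moments are then finite, and with $\delta_j=\sup_{x\ge j}\pi(x+1)/\pi(x)$,

$$m_{j+1}=\sum_{x\ge j}(x+1)[x]_j\,\pi(x+1)\le\delta_j\{m_{j+1}+(j+1)m_j\}.$$

This gives $(\mathrm T_\infty)$. For instance, $\pi(x)\propto(x!)^{-\epsilon}$ with $0<\epsilon<1$ yields consistency at continuous $P_0$, although it violates (B′).

**Example 2** Let $\sigma=0$. The limit solves $\lambda(1-\alpha)/\alpha+\log\alpha=c$. For $\lambda=1$ this is the equation of Linero (2026), written in the variable $\alpha$.

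For every $\sigma\ge0$, a sufficient condition for $(\mathrm T_\infty)$ that involves no regularity is

$$-\log\pi((z,\infty))\big/(z\log z)\to\infty. \tag{7}$$

To see this, note that (7) makes $\int_1^\infty z^{Kz}\pi(\mathrm dz)$ finite for all $K$. Take $K=1+2/\epsilon$ and split the integral defining $m_{j+1}$ at $\epsilon j\geq 1$. This gives $m_{j+1}\le\epsilon j\,m_j+C(\epsilon j)^{-\epsilon j}$, while $m_j\ge m_1^j$.

No finite lower bound can replace the infinite limit in (7). Fix $K\in\mathbb N$, and give $x_i=2^{2^i}$ mass proportional to $x_i^{-Kx_i}$. The tail is $O(z^{-Kz})$, so $(\mathrm T_c)$ fails for every finite $c$. For $j=3Kx_i$, the atoms below $x_i$ contribute $O(x_i^{3Kx_i/2})$ to $m_j$, whereas $x_i$ contributes a constant times $x_i^{2Kx_i}$. Hence $m_{j+1}/m_j\ge(1-o(1))\,j/(3K)$, and $(\mathrm T_\infty)$ fails too. This $\pi$ has all exponential moments, yet the posterior a.s. has no limit at any non-discrete $P_0\ne P^*$.

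**Example 3** Let $0<\sigma<1$, and let $t$ have density $H(t)f(t)$. By the asymptotics of $f$ recalled in the Appendix, $z$ has density

$$\exp\{-z(1-\sigma)/\sigma+\log H(t)+O(\log z)\}\qquad\text{as }z\to\infty.$$

For the two-parameter Poisson–Dirichlet and normalized generalized gamma processes, $\log H(t)=o(z)$, so $c=(1-\sigma)/\sigma$. Since $\Psi(\sigma\lambda)=(1-\sigma)/\sigma$, we recover the known value $\alpha=\sigma\lambda$.

This value is not forced by $\sigma>0$. For continuous $P_0$, the choices $H\propto e^{-bz}$ with $b>-(1-\sigma)/\sigma$ produce every $\alpha\in(0,1)$. The choice $H\propto e^{-z^2}$ satisfies (7). The resulting prior has the usual $n^\sigma$ growth of the number of clusters, and it is consistent at every continuous and every discrete $P_0$.

## Appendix: Proofs

Call a data sequence *regular* if $k_n/n\to\lambda$, if $\tilde P_n\to\bar P_0$ weakly, and if $k_n=n$ for all $n$ when $\lambda=1$. Almost every sequence is regular. Indeed, the observations outside the atoms of $P_0$ are a.s. distinct, the number of distinct atoms observed is $o(n)$ a.s., and the strong law applies to the rest.

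We fix a regular sequence, so that all arguments are deterministic. We write $k=k_n$ and $N=n-\sigma k$, and note that $N\ge n\min(1,1-\sigma)$.

### A.1 Reduction to the missing mass

Let $\Xi=\{X_1,\dots,X_n\}$ and $R=\tilde p(\Xi^c)$, so that $\mathbb E_nR=\alpha_n$. The next lemma adapts the second-moment method of James (2008) and De Blasi et al. (2013).

**Lemma 1** *For $|g|\le1$, and with $C$ depending only on $\sigma$,*

$$\mathbb E_n\big[\tilde pg-R\,P^*g-(1-R)\tilde P_ng\big]^2\le C/n. \tag{8}$$

*Moreover,*

$$\mathrm{Var}_n(R)=\begin{cases}(1-\alpha_n)(\alpha_n-\alpha_{n+1}), & k_{n+1}=k_n,\\[2pt]
\alpha_n\Big(\alpha_{n+1}-\alpha_n+\dfrac{(1-\sigma)(1-\alpha_{n+1})}{N+1-\sigma}\Big), & k_{n+1}=k_n+1.\end{cases} \tag{9}$$

*Proof.* Put $G=(g-P^*g)1_{\Xi^c}+(g-\tilde P_ng)1_\Xi$. The left side of (8) is $\mathbb E_n(\tilde pG)^2=\mathbb E_n[G(X_{n+1})G(X_{n+2})]$. Given $X_{n+1}=x$, the law of $X_{n+2}$ is a mixture of $P^*$, $\tilde P_n$ and $\delta_x$, and the weight of $\delta_x$ is at most $\max(1,1-\sigma)/N$. Since $P^*G=\tilde P_nG=0$ and $\mathbb E_nG(X_{n+1})^2\le1$, (8) follows.

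Next, $\mathbb E_n(1-R)^2$ is the probability that the next two values both lie in $\Xi$, and $\mathbb E_nR^2$ is the probability that neither does. If $k_{n+1}=k_n$, then (2) gives $\mathbb E_n(1-R)^2=(1-\alpha_n)(1-\alpha_{n+1})$. Otherwise it gives $\mathbb E_nR^2=\alpha_n\{\alpha_{n+1}+(1-\alpha_{n+1})(1-\sigma)/(N+1-\sigma)\}$. This proves (9). ∎

Metrise weak convergence by $d(P,P')=\sum_i2^{-i}|Pg_i-P'g_i|$, for a suitable sequence of continuous functions with $|g_i|\le1$. By (8) and regularity,

$$\mathbb E_n\,d\big(\tilde p,\ RP^*+(1-R)\bar P_0\big)\to0. \tag{10}$$

By (9), $\alpha_n\to\alpha$ if and only if $R\to\alpha$ in posterior probability.

### A.2 The extreme priors

Set

$$\ell_n(z)=n^{n-k}V^z_{n,k},\qquad D_n=\int\ell_n\,\mathrm d\pi,\qquad \pi_n(\mathrm dz)=\ell_n(z)\,\pi(\mathrm dz)/D_n .$$

Then $\pi_n$ is the posterior law of the mixing variable $Z$. Call $z$ *admissible* if $\ell_n(z)>0$. This means $z\ge k$ when $\sigma<0$, and is no restriction otherwise.

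Given $Z=z$, the law of $R$ is determined by the moments $\mathbb E_n[(1-R)^j\mid Z=z]=(N)_jV^z_{n+j,k}/V^z_{n,k}$; see James (2023) for full posterior representations when $\sigma>0$. For $\sigma<0$, this law is Beta$(|\sigma|(z-k),N)$, with $R=0$ if $z=k$.

For $\sigma\ge0$, put $q=(1-\sigma)k$ and write (3) as

$$V^z_{n,k}=\frac{z^qJ_n(z)}{\Gamma(N)},\qquad J_n(z)=\int_0^1(1-r)^{N-1}w(z,r)\,\mathrm dr, \tag{11}$$

where $w=r^{z-1}$ if $\sigma=0$ and $w=f(tr)/f(t)$ if $\sigma>0$. The moments show that the density of $R$ given $Z=z$ is proportional to the integrand in (11). There are constants $C$ and $\kappa$, depending only on $\sigma$, such that

$$C^{-1}e^{-zh(r)}\le w(z,r)\le Cr^{-\kappa}e^{-zh(r)}\le Ce^{-(z-\kappa)h(r)}. \tag{12}$$

The last inequality holds because $h(r)\ge-\log r$. The others are immediate for $\sigma=0$. For $\sigma>0$, put $\beta=\sigma/(1-\sigma)$. The density $f$ is positive and continuous on $(0,\infty)$, and (Zolotarev, 1986, Chapter 2)

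$$f(t)\sim C_1t^{-1-\beta/2}e^{-(1-\sigma)(\sigma/t)^\beta}\quad(t\to0),\qquad f(t)\sim C_2t^{-1-\sigma}\quad(t\to\infty).$$

Now $(1-\sigma)(\sigma/t)^\beta=z/\beta$. So $f(t)$ is within constant factors of $\omega(t)e^{-z/\beta}$, where $\omega(t)$ is $t^{-1-\beta/2}$ for $t\le1$ and $t^{-1-\sigma}$ for $t\ge1$. Replacing $t$ by $tr$ replaces $z$ by $zr^{-\beta}$, and $h(r)=(r^{-\beta}-1)/\beta$. Finally, $1\le\omega(tr)/\omega(t)\le r^{-\kappa}$ with $\kappa=1+\max(\beta/2,\sigma)$. This proves (12).

We record three consequences, valid for $\sigma\ge0$ and all $1\le k\le n$. The first two are

$$J_n(z)\le\Gamma(1-\sigma)z^{\sigma-1}\quad(z>0),\qquad J_n(z)\ge e^{-Cn}\quad(0<z\le n). \tag{13}$$

The upper bound follows from $V^z_{1,1}=1$ and $N\ge1-\sigma$. The lower bound follows by integrating (12) over $[1/3,2/3]$. Third, comparing the integrals over $[\delta,1]$ and $[\delta/4,\delta/2]$ gives, for $0<\delta<1$ and $N\ge1$,

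$$\mathbb P_n(R\ge\delta\mid Z=z)\le C_\delta\Big(\frac{1-\delta}{1-\delta/2}\Big)^{N-1}e^{zh(\delta/4)}. \tag{14}$$

From now on $\lambda>0$, unless stated otherwise. Let $u_0=\lambda$ if $\sigma<0$ and $u_0=0$ if $\sigma\geq 0$, and let $I=[u_0,\infty]$. Let $\rho:I\to[0,1]$ be the increasing homeomorphism with inverse

$$\rho^{-1}(r)=\frac{r-\sigma\lambda}{|\sigma|(1-r)}\quad(\sigma<0),\qquad \rho^{-1}(r)=\frac{(1-\sigma\lambda)\,r^{1/(1-\sigma)}}{1-r}\quad(\sigma\ge0).$$

**Lemma 2** *There is a continuous $\varphi:I\to[-\infty,\infty)$ with the following properties. On $(u_0,\infty)$ it is finite and $\varphi'=\Psi\circ\rho$. If $\lambda<1$, then $\varphi(\infty)=-\infty$. Whenever the $z_n$ are admissible and $z_n/n\to u\in I$, possibly along a subsequence, we have $n^{-1}\log\ell_n(z_n)\to\varphi(u)$, and the posterior law of $R$ given $Z=z_n$ converges to $\delta_{\rho(u)}$.*

*Proof.* Write $z=z_n$, and first let $\sigma=-a<0$. The beta law of $R$ has variance at most $1/n$ and mean $a(z-k)/(az+n)\to\rho(u)$. Also,

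$$\frac{\log\ell_n(z)}n=\frac kn\log a+\frac1n\sum_{j=0}^{k-1}\log\frac{z-j}n-\frac1n\sum_{j=0}^{n-1}\log\frac{az+j}n .$$

For finite $u$, Stirling's formula gives the limit

$$\varphi(u)=\lambda\log a+\int_0^\lambda\log(u-s)\,\mathrm ds-\int_0^1\log(au+s)\,\mathrm ds.$$

Hence $\varphi'(u)=\log\frac u{u-\lambda}-a\log\frac{au+1}{au}$, which equals $\Psi(r)$ at $u=\rho^{-1}(r)$. For $u=\infty$, the expression is $(k/n-1)\log(az/n)+o(1)$. Its limit is $-\infty$ if $\lambda<1$, and is $0$ if $\lambda=1$ because then $k=n$. These are also the limits of $\varphi(u)$ as $u\to\infty$.

Now let $\sigma\ge0$ and $\tau=1-\sigma\lambda$. By (11),

$$\ell_n(z)=(z/n)^qJ_n(z)\,n^N/\Gamma(N),\qquad n^{-1}\log\{n^N/\Gamma(N)\}\to\tau-\tau\log\tau.$$

*Case $0<u<\infty$.* Put $S_u(r)=\tau\log(1-r)-uh(r)$. By (12), the integrand of $J_n(z)$ is within constant factors of $\exp\{(1+o(1))nS_u(r)\}$, uniformly in $r$. The function $S_u$ is strictly concave, tends to $-\infty$ at both ends of $(0,1)$, and has its maximum at $\rho(u)$. Laplace's principle gives concentration at $\rho(u)$, and

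$$\varphi(u)=(1-\sigma)\lambda\log u+S_u(\rho(u))+\tau-\tau\log\tau .$$

Since $S_u'(\rho(u))=0$, we get $\varphi'(u)=(1-\sigma)\lambda/u-h(\rho(u))=\Psi(\rho(u))$.

*Case $u=0$.* By (13), $(z/n)^qJ_n(z)\le C(z/n)^{q-1+\sigma}$, so $\varphi(0)=-\infty$. By (14), $R\to0$.

*Case $u=\infty$.* Substitute $s=1-r$. Since $h(1-s)\ge s$, (12) gives $J_n(z)\le C\Gamma(N)(z-\kappa)^{-N}$. Given $\epsilon>0$, we have $h(1-s)\le(1+\epsilon)s$ on some interval $[0,s_0]$. A gamma variable with shape $N$ and rate $(1+\epsilon)z$ lies in that interval with probability tending to one. Hence $J_n(z)\ge C^{-1}\Gamma(N)\{(1+\epsilon)z\}^{-N}$ for large $n$. Therefore $J_n(z)=\Gamma(N)z^{-N}e^{o(n)}$, and

$$n^{-1}\log\ell_n(z)=(k/n-1)\log(z/n)+o(1).$$

The limit is again $-\infty$ if $\lambda<1$ and $0$ if $\lambda=1$. The range $s\ge\delta$ contributes at most $Ce^{-\delta(z-\kappa)/2}\,2^N\Gamma(N)(z-\kappa)^{-N}=o(J_n(z))$ to the integral, so $R\to1$.

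Continuity of $\varphi$ at $0$ and $\infty$ follows by a diagonal argument, because the convergence holds along arbitrary sequences $z_n$. ∎

Put $U=\max(Z/n,u_0)$. For admissible values, $U-Z/n\to0$ uniformly. Since $I$ is compact, Lemma 2 has two uniform consequences. First, for a closed interval $F\subset I$, and uniformly over admissible $z$ with $\max(z/n,u_0)\in F$,

$$\min_F\varphi-o(1)\le n^{-1}\log\ell_n(z)\le\max_F\varphi+o(1). \tag{15}$$

Second,

$$\mathbb E_n|R-\rho(U)|\to0. \tag{16}$$

Together with (9), this yields

$$\alpha_n\to\alpha\quad\Longleftrightarrow\quad U\to\rho^{-1}(\alpha)\ \text{ in }\pi_n\text{-probability}. \tag{17}$$

### A.3 Finite rates

The first lemma extends the Laplace argument that Linero (2026) uses for $\sigma=0$ and $\lambda=1$. The second is its converse.

**Lemma 3** *If $(\mathrm T_c)$ holds with $c<\infty$, then $\alpha_n\to\alpha(c)$.*

*Proof.* Suppose first that $(c,\lambda)\ne(0,1)$. Then $(\mathrm W_c)$ holds, and $u_c=\rho^{-1}(\alpha(c))$ lies in $(u_0,\infty)$. The function $\Phi(u)=\varphi(u)-cu$ tends to $-\infty$ as $u\to\infty$. By (6), its unique maximum on $I$ is at $u_c$. Restrict the integral $D_n$ to $(nu_c,nbu_c]$, use (15) and $(\mathrm W_c)$, and let $b\downarrow1$. This gives

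$$\liminf n^{-1}\log D_n\ge\Phi(u_c).$$

Let $[v_1,v_2]$ be a neighbourhood in $I$ of a point $v\ne u_c$. The admissible values with $U\in[v_1,v_2]$ satisfy $z\ge nv_1-o(n)$. By (15) and $(\mathrm T_c)$, they contribute at most

$$\exp\Big\{n\Big(\max_{[v_1,v_2]}\varphi-cv_1\Big)+o(n)\Big\}$$

to $D_n$. As the neighbourhood shrinks, the coefficient of $n$ tends to $\Phi(v)<\Phi(u_c)$. So every $v\neq u_c$ has a neighbourhood of vanishing posterior mass. Compactness gives $U\to u_c$, and (17) applies.

If $(c,\lambda)=(0,1)$, then $\varphi$ is strictly increasing. For $K>1$, (15) gives

$$D_n\ge\pi((2Kn,\infty))\,e^{n\varphi(2K)-o(n)}=e^{n\varphi(2K)-o(n)}.$$

The set $\{U\le K\}$ contributes at most $e^{n\varphi(K)+o(n)}$. Hence $U\to\infty$ and $\alpha_n\to1$. ∎

**Lemma 4** *If $\alpha_n\to\alpha\in(0,1]$, then $(\mathrm T_c)$ holds for some $c<\infty$.*

*Proof. Case $\alpha<1$.* By the recursion for $V_{n,k}$,

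$$\frac{D_{n+1}}{D_n}=\Big(1+\frac1n\Big)^{n-k}\times\begin{cases}\alpha_n, & k_{n+1}=k_n+1,\\ (n+1)(1-\alpha_n)/N, & k_{n+1}=k_n.\end{cases}$$

Both expressions have finite positive limits, and the two kinds of step have frequencies $\lambda$ and $1-\lambda$. Therefore $n^{-1}\log D_n$ has a finite limit $L$.

Put $u=\rho^{-1}(\alpha)$ and $c=(\varphi(u)-L)/u$. For small $\delta>0$, let $E_n=(n(u-\delta),n(u+\delta))$. By (17), $\pi_n(E_n)\to1$. So (15) gives

$$\limsup_n\big|n^{-1}\log\pi(E_n)+cu\big|\le\epsilon(\delta),\qquad\text{where }\epsilon(\delta)\to0\text{ as }\delta\to0.$$

In particular $c\ge0$. Fix $b>1$. If $\delta$ is small and $z$ is large, then $(z,bz]$ contains $E_n$ for $n=\lceil z/(u-\delta)\rceil$. It is also covered by the $O(z)$ intervals $E_n$ with $z/u\le n\le bz/u+1$. Thus all limit points of $z^{-1}\log\pi((z,bz])$ lie between

$$-\frac{cu+\epsilon(\delta)}{u-\delta}\qquad\text{and}\qquad -c+\frac{b\,\epsilon(\delta)}u.$$

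Letting $\delta\to0$ proves $(\mathrm W_c)$, and hence $(\mathrm T_c)$.

*Case $\alpha=1$, $\lambda=1$.* Here $D_{n+1}/D_n=\alpha_n\to1$, so $D_n=e^{-o(n)}$. Also $\ell_n(z)=V^z_{n,n}\le1$, since it is the probability of $n$ distinct values. By (17), $\pi_n(Z>n)\to1$. Hence $\pi((n,\infty))\ge D_n/2$ eventually, which gives $(\mathrm T_0)$.

*Case $\alpha=1$, $\lambda<1$.* We show that this cannot occur. By (17), $\pi_n(Z>Kn)\to1$ for every $K$, so $\pi$ has unbounded support. Its tail tends to zero, while $\prod_{j\ge2}(1-j^{-2})>0$. Hence, for infinitely many $j$,

$$\pi((2^j,2^{j+1}])\ge j^{-2}\pi((2^j,\infty)).$$

Since $\varphi(\infty)=-\infty$, we can choose $K>2$ with $\max_{[K,\infty]}\varphi\le\min_{[1,2]}\varphi-1$. For those $j$ and $n=2^j$, (15) gives $\pi_n(Z>Kn)\le j^2e^{-n+o(n)}\to0$, a contradiction. ∎

### A.4 The infinite rate

For $\sigma\ge0$ we use the moments $m_s=\int z^s\,\pi(\mathrm dz)$ for real $s\ge0$ as well.

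**Lemma 5** *Under $(\mathrm T_\infty)$, we have $\alpha_n\to0$ for every $\lambda\in[0,1]$.*

*Proof.* Let $\sigma=-a<0$. Under the law proportional to $[z]_k\pi(z)$, the mean of $Z-k$ is $m_{k+1}/m_k$. The law $\pi_n$ is obtained from it by the decreasing weight $1/(az)_n$, which cannot increase the mean. Hence

$$\alpha_n=\mathbb E_n\frac{a(Z-k)}{aZ+n}\le\frac an\max_{j\le n}\frac{m_{j+1}}{m_j}\to0.$$

Let $\sigma\ge0$, and put $\nu(\mathrm dz)=z^q\pi(\mathrm dz)/m_q$. By log-convexity, $m_{s+1}/m_s$ is non-decreasing in $s$. Since $q\le n$,

$$\int z^n\,\mathrm d\nu=\frac{m_{q+n}}{m_q}\le\Big(\frac{m_{2n+1}}{m_{2n}}\Big)^n=(n\delta_n)^n,\qquad\text{with }\delta_n\to0.$$

So $\nu(Z>\epsilon n)\le(\delta_n/\epsilon)^n$ for every $\epsilon>0$, and $\nu(Z\le n)\to1$. Now $\pi_n(\mathrm dz)\propto J_n(z)\,\nu(\mathrm dz)$, so (13) gives

$$\pi_n(Z>\epsilon n)\le Ce^{Cn}(\delta_n/\epsilon)^n\to0.$$

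Given $\delta$, choose $\epsilon$ so small that the bound (14) tends to zero uniformly in $z\le\epsilon n$. It follows that $\mathbb P_n(R\ge\delta)\to0$, and so $\alpha_n\to0$. ∎

**Lemma 6** *If $\lambda>0$ and $\alpha_n\to0$, then $(\mathrm T_\infty)$ holds.*

*Proof. Case $\sigma\ge0$.* Put $F_s(x)=\int_{(0,x]}z^s\,\pi(\mathrm dz)$, and let $0<\delta<\epsilon\le1/2$. By (17), eventually $\pi_n((\epsilon n,2\epsilon n])\le\pi_n((0,\delta n])$. By (13), this implies

$$\int_{(\epsilon n,2\epsilon n]}z^q\,\mathrm d\pi\le e^{Cn}\int_{(0,\delta n]}z^{q-1+\sigma}\,\mathrm d\pi,$$

with $C$ independent of $\delta$. Take $n$ so large that also $q\ge2$ and $\delta n\ge1$. Then, for all $0\le s\le q/2$,

$$F_s(2\epsilon n)-F_s(\epsilon n)\le e^{Cn}(\epsilon n)^{s-q}(\delta n)^{q-s-1+\sigma}F_s(\delta n)\le e^{Cn}(\delta/\epsilon)^{q/2}F_s(\epsilon n).$$

Put $\gamma=(1-\sigma)\lambda/3$, so that $q/2\ge\gamma n$ eventually. Choosing $\delta$ small enough, we find $n_0$ such that

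$$F_s(2\epsilon n)\le(1+e^{-n})F_s(\epsilon n)\qquad\text{for all }n\ge n_0,\ 0\le s\le\gamma n.$$

Applying this at $n,2n,4n,\dots$ gives $m_s\le2F_s(\epsilon n)<\infty$. For large $j$, take $n=\lceil(j+1)/\gamma\rceil$. Then

$$m_{j+1}\le2F_{j+1}(\epsilon n)\le2\epsilon n\,m_j.$$

Since $\epsilon$ is arbitrary, $(\mathrm T_\infty)$ holds.

*Case $\sigma<0$.* By (17), $Z/k\to1$ in $\pi_n$-probability. Fix $0<\epsilon\le1/2$ and put $M=12/\epsilon$. Since $\varphi'(u)\to\infty$ as $u\downarrow\lambda$, there is $\eta\in(0,\epsilon]$ with $\varphi'\ge3M$ on $(\lambda,\lambda(1+4\eta)]$.

Eventually the interval $[(1+\eta)k,(1+3\eta)k]$ has smaller posterior mass than $[k,(1+\eta/2)k]$. By (15), the minimum of $\ell_n$ on the former exceeds its maximum on the latter by a factor of at least $\exp\{3M\eta k/2-o(k)\}$. Every large integer is a value of $k_n$. Therefore, for all large integers $x$,

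$$\pi\big([(1+\eta)x,(1+3\eta)x]\big)\le e^{-M\eta x}\,\pi\big([x,(1+\eta/2)x]\big). \tag{18}$$

For large $j$, set $x_0=j$, $x_{i+1}=\lceil(1+\eta)x_i\rceil$ and $B_i=[x_i,x_{i+1})$. Then

$$x_{i+1}-x_i\le2\eta x_i,\qquad [x_i,(1+\eta/2)x_i]\subset B_i,\qquad B_{i+1}\subset[(1+\eta)x_i,(1+3\eta)x_i].$$

Iterating (18) gives $\pi(B_i)\le e^{-M(x_i-j)/2}\pi(B_0)$.

If $x_i<(1+\epsilon)j$, then $z-j\le4\epsilon j$ on $B_i$. Otherwise $x_i-j\ge\epsilon x_i/2$, so $\pi(B_i)\le e^{-3x_i}\pi(B_0)$. On such a block $z\le2x_i$, and so $(z-j)\binom zj\le2x_i4^{x_i}$. These bounds show that $m_{j+1}$ is finite and that

$$\frac{m_{j+1}}{j!}=\sum_{z\ge j}(z-j)\binom zj\pi(z)\le4\epsilon j\,\frac{m_j}{j!}+\pi(B_0)\sum_{x\ge j}2x(4e^{-3})^x.$$

Since $\pi(B_0)\le m_j/j!$, we get $m_{j+1}\le(4\epsilon j+1)m_j$ for large $j$. This proves $(\mathrm T_\infty)$. ∎

### A.5 Proofs of the theorems

*Proof of Theorem 1.* By Lemmas 3–6, along any regular sequence $\alpha_n$ converges if and only if some $(\mathrm T_c)$ holds, and the limit is then $\alpha(c)$. This condition does not involve the sequence, so (ii) and (iii) are equivalent. They imply the stated convergence, and hence (i), by (9) and (10).

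Conversely, under (i) the posterior converges along some regular sequence. We have $\bar P_0\ne P^*$, because either $\bar P_0=P_0$ or $\bar P_0$ has atoms. Choose a bounded continuous $g$ with $P^*g\ne\bar P_0g$. Then

$$\mathbb E_n\tilde pg=\tilde P_ng+\alpha_n(P^*g-\tilde P_ng)$$

converges. Hence $\alpha_n$ converges along that sequence, and (iii) follows. ∎

*Proof of Theorem 2.* Part (i) is the case $\alpha(c)=0$ of Theorem 1.

In (ii), consistency means that some $(\mathrm T_c)$ holds and that $\alpha(c)P^*+(1-\alpha(c))\bar P_0=P_0$. The atomic parts agree if and only if $\alpha(c)=\sigma\lambda$, which excludes $\sigma<0$. Given this, the continuous parts agree if and only if $\sigma(\lambda P^*-P_0^{\rm co})=0$. For $\sigma=0$ the requirement is $c=\infty$. For $\sigma>0$ it is $P_0^{\rm co}=\lambda P^*$ together with $c=\Psi(\sigma\lambda)=(1-\sigma)/\sigma$.

Part (iii) follows from Lemma 5 and (10).

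For the last assertion, sufficiency follows from (i)–(iii) and the trivial case $P_0=P^*$. For necessity, apply (ii) to a $P_0$ with $0<\lambda<1$ whose continuous part is proportional to the restriction of $P^*$ to a set of $P^*$-measure $1/2$. ∎

*Proof of Theorem 3.* Here $k_n=n$ and $N=(1-\sigma)n$.

(i) Since $0<\alpha_n\le1$, the bracket in the second line of (9) is non-negative, and

$$\mathrm{Var}_n(R)\le\alpha_{n+1}-\alpha_n+\frac1{n+1}.$$

By (8), $\mathrm{Var}_n(\tilde pg)\le2C/n+8\,\mathrm{Var}_n(R)$. Summing over $n\le m$ proves the claim.

(ii) Let $\Delta$ be the complete metric space of all probability measures on $\mathbb N$. When $D_n>0$, let $\mu_n(\pi)$ be the law of $\rho(U)$ under $\pi_n$. Since $0\le\ell_n\le1$, the set $\{D_n>0\}$ is open in $\Delta$, and $\mu_n$ is continuous on it.

Let $\mu=\sum_iw_i\delta_{r_i}$ have finitely many rational atoms $r_i\in(0,1)$ and rational weights, and let $m\in\mathbb N$. Let $\mathcal G(\mu,m)$ be the set of $\pi$ such that, for some $n\ge m$, $D_n>0$ and the Lévy distance between $\mu_n(\pi)$ and $\mu$ is less than $1/m$. This set is open.

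To see that it is dense, fix a finitely supported $\pi'$ and $\epsilon\in(0,1)$. Put $z_i=\lceil n\rho^{-1}(r_i)\rceil$, and let $\pi^{(n)}$ give $z_i$ a mass proportional to $w_i/\ell_n(z_i)$. By Lemma 2, $\int\ell_n\,\mathrm d\pi^{(n)}\ge e^{-Cn}$. On the other hand, $(\int\ell_n\,\mathrm d\pi')^{1/n}\to0$: the integral is eventually zero if $\sigma<0$, and $\varphi(0)=-\infty$ if $\sigma\ge0$. Hence

$$\mu_n\big((1-\epsilon)\pi'+\epsilon\pi^{(n)}\big)\to\mu,$$

so $\mathcal G(\mu,m)$ contains a point within $\epsilon$ of $\pi'$.

Intersect the countably many sets $\mathcal G(\mu,m)$ with the dense open sets $\{\pi(x)>0\}$, $x\in\mathbb N$. By Baire's theorem the result is a dense $G_\delta$. For $\pi$ in this set, every law on $[0,1]$ is a subsequential limit of $\mu_n(\pi)$. The conclusion follows from (16) and (10). ∎

## ABSTRACT

We consider Gibbs-type priors with any parameter $\sigma<1$, a continuous prior guess $P^*$, and a mixing distribution $\pi$ that excludes the degenerate components and has unbounded support when $\sigma<0$. When the true distribution $P_0\ne P^*$ has a non-zero continuous part, we give a necessary and sufficient tail condition on $\pi$ for the posterior to converge, and we compute the limit. Consistency at a continuous $P_0\ne P^*$ holds if and only if the moments of $\pi$ (factorial moments when $\sigma<0$) are finite and satisfy $m_{j+1}=o(jm_j)$. Consistency at every distribution holds if and only if, in addition, $\sigma=0$. For continuous $P_0$ and a generic $\pi$ on the positive integers, every law on the segment joining $P_0$ to $P^*$ is a subsequential limit of the posterior.
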